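# Sensitivity Analysis for Generalized Nonlinear Implicit Quasi-variational Inclusions in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric generalized nonlinear implicit quasi-variational inclusions with Lipschitz continuous and strongly accretive data. Jeong treated them in $L_p$, $p\ge2$, under a condition that can hold only if $p<7/3$. We prove that, in every real Banach space, the solution set is nonempty and Lipschitz continuous in the parameter if the constants satisfy an explicit inequality. This inequality is weaker than Jeong's condition even for $p=2$. In $L_1[0,1]$ and $L_\infty[0,1]$ it is also necessary for the solvability of all problems with the given constants. For ill-conditioned problems whose auxiliary set-valued mappings do not depend on the unknown, it is asymptotically optimal over the class of all Banach spaces, and of optimal order in $L_p[0,1]$, uniformly in $2\le p<\infty$.

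*2020 Mathematics Subject Classification:* 49J40, 47H06, 47J22, 47A12.

*Key words and phrases:* variational inclusion, accretive mapping, resolvent operator, sensitivity analysis, numerical index.

## 1. Introduction

A standard way to study how the solutions of a variational inequality depend on a parameter is to represent them as fixed points of a contraction. Dafermos [9] did this with projections, and Ding and Luo [12] carried the method over to set-valued quasi-variational inequalities. With resolvents in place of projections, Ding [11] treated generalized nonlinear implicit quasi-variational inclusions in Hilbert spaces. See also Khan et al. [19].

In 2006, Jeong [15] studied these inclusions in $L_p$, $2\le p<\infty$, replacing the expansion of the squared Hilbert norm by an inequality of Chidume [5]. Related problems have been treated in uniformly smooth spaces by similar inequalities, such as that of Xu [27]; see Kazmi and Khan [18] and Gupta, Husain and Mishra [14]. The resulting conditions deteriorate with the smoothness of the norm. In particular, no data satisfy the contraction condition of [15] when $p\ge7/3$. Without smoothness, existence results are available when the composition of the $m$-accretive operator with the inner mapping is itself assumed $m$-accretive [4]. Davydov et al. [10] treat sums of two operators in finite-dimensional normed spaces.

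In this paper we show that no assumption on the space is needed. We keep the Lipschitz and accretivity hypotheses of [15] and, under one explicit inequality between their constants, prove solvability and Lipschitz continuity of the solution set in every real Banach space (Theorems 3.2 and 3.3). As a special case, the condition and the Lipschitz estimate of [15] are valid in every real Banach space with $p-1$ replaced by $1$ (Theorem 3.4). The closedness of the solution set, also asserted in [15], is false in general, and we prove it for compact-valued data. Section 4 shows in which senses our inequality is optimal.

The main new tool is Lemma 2.3. It shows that the Hilbert space estimate for the Lipschitz constant of $T-\gamma I$, where $T$ is $K$-Lipschitz and $\delta$-strongly accretive, holds in every real Banach space up to the factor $\sqrt{2K/(K+\delta)}$. It is an analogue of the Bernstein–Szegő inequality for entire functions [3, Chapter 11]. The closest result known to us is the quadratic estimate of Kadets, Katkova, Martín and Vishnyakova [16] for convexity at the unit of a Banach algebra. Our reduction to linear operators adapts the linearization arguments of Wang, Huang and Tan [26], Pérez-Hernández [24], and Choi, Han and Jung [7]. The device of first solving the inclusion with its implicit variables frozen is familiar in Hilbert spaces; see Nesterov and Scrimali [23] and Wachsmuth [25].

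## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space, and
$$J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
We write $Cl(E)$ for the family of nonempty closed subsets of $E$, $H$ for the Hausdorff distance (possibly infinite), and $\operatorname{Lip}T$ for the least Lipschitz constant of $T$.

A mapping $T:E\to2^E$ is *accretive* if, whenever $u\in T(x)$ and $v\in T(y)$, some $j\in J(x-y)$ satisfies $\langle u-v,j\rangle\ge0$. By Kato's lemma [17], this is equivalent to
$$\|x-y\|\le\|x-y+t(u-v)\|\quad\text{for all }t>0.\tag{2.1}$$
If moreover $I+tT$ is onto for all $t>0$, then $T$ is *$m$-accretive*. Its resolvents $(I+tT)^{-1}$ are then nonexpansive mappings on $E$.

Let $\Omega$ be a metric space, with distance written $|\lambda-\bar\lambda|$. We are given mappings $A,B,C,D,G:E\times\Omega\to Cl(E)$, $N:E\times E\times\Omega\to E$, $m:E\times\Omega\to E$ and $M:E\times E\times\Omega\to2^E$. For $\lambda\in\Omega$, we seek $x\in E$ together with $u\in A(x,\lambda)$, $v\in B(x,\lambda)$, $w\in C(x,\lambda)$, $z\in D(x,\lambda)$ and $s\in G(x,\lambda)$ satisfying
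$$0\in M(s-m(w,\lambda),z,\lambda)+N(u,v,\lambda).\tag{2.2}$$
The set of all such $x$ is denoted by $S(\lambda)$.

**Special Cases**

I. For $E=L_p$, $2\le p<\infty$, an open set $\Omega\subset E$ and bounded-valued $A,B,C,D,G$, this is the problem of [15].

II. Let $E$ be a Hilbert space, $A=C=G=I$, $B=D=0$, and let $M$ be the normal cone mapping of a closed convex set $\mathcal K$. Then (2.2) is the quasi-variational inequality with moving set $\mathcal K+m(x,\lambda)$ studied in [23, 25].

**Definition 2.1.** A mapping $T:E\to2^E$ with nonempty values is

(i) *$\delta$-strongly accretive* if $T-\delta I$ is accretive, where $\delta>0$;

(ii) *$K$-Lipschitz* if $H(T(x),T(y))\le K\|x-y\|$ for all $x,y\in E$.

**Definition 2.2.** The *numerical index* $n(Y)$ of a Banach space $Y$ is the largest $n\ge0$ such that every bounded linear operator $U$ on $Y$ satisfies
$$n\|U\|\le\sup\{|y^*(Uy)|:\|y\|=\|y^*\|=y^*(y)=1\}.$$

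All $L_1$-spaces and all spaces of continuous functions on compact Hausdorff spaces have numerical index $1$ [13]. For real $L_q$-spaces with $1<q<\infty$, Martín, Merí and Popov [21, Corollary 3] proved that
$$n(L_q)\ge\frac1{12\mathrm e}\max_{0\le t\le1}\frac{|t^{q-1}-t|}{1+t^q}.\tag{2.3}$$

The first lemma collects known facts; see [6] for (a) and [1, 22] for (b) and (c). We include the short proofs.

**Lemma 2.1.** *Let $T$ be $K$-Lipschitz and $\delta$-strongly accretive. Then:*

(a) *$T$ is single-valued.*

(b) *$\langle Tx-Ty,j\rangle\ge\delta\|x-y\|^2$ for every $j\in J(x-y)$.*

(c) *If $M_0$ is $m$-accretive, then $M_0+T$ has exactly one zero. In particular, $T$ is bijective, and $\operatorname{Lip}T^{-1}\le1/\delta$.*

*Proof.* (a) Let $u,u'\in T(x)$ and $h=u'-u$. Choose $u_t\in T(x+th)$ with $u_t\to u$ as $t\downarrow0$. For some $j_t\in J(h)$,
$$0\le\langle u_t-u',j_t\rangle\le\|u_t-u\|\|h\|-\|h\|^2.$$
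Hence $h=0$.

(b) Let $x(t),y(t)$ solve $\zeta'=-T\zeta$ with initial values $x,y$, and put $h(t)=x(t)-y(t)$. For $t>0$, a suitable $j_t\in J(h(t))$, and $r\downarrow0$,
$$\tfrac12\|h(t)\|^2-\tfrac12\|h(t-r)\|^2\le\langle h(t)-h(t-r),j_t\rangle\le-r\delta\|h(t)\|^2+o(r).$$
Therefore $\|h(t)\|\le \mathrm e^{-\delta t}\|h(0)\|$. For every $j\in J(h(0))$ we obtain $\langle h(t),j\rangle\le \mathrm e^{-\delta t}\|h(0)\|^2$, with equality at $t=0$. Differentiation at $t=0$ gives (b).

(c) Fix $0<t<1/K$. For $y\in E$, the contraction $x\mapsto(I+tM_0)^{-1}(y-tTx)$ has a unique fixed point $\Psi(y)$. It is characterized by $y-\Psi(y)\in t(M_0+T)(\Psi(y))$. By (b) and the accretivity of $M_0$, we have $\operatorname{Lip}\Psi\le(1+t\delta)^{-1}$. The fixed points of $\Psi$ are exactly the zeros of $M_0+T$, so there is exactly one zero. The last assertion follows by taking $M_0$ constant and using (b). □

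**Lemma 2.2.** *Let $T:E\to E$ be $K$-Lipschitz and $\delta$-strongly accretive, and let $x,h\in E$. There is a linear operator $U$ on $E^*$ such that $\|U\|\le K$ and, for all $\phi\in E^*$ and $t>0$,*
$$\langle h,U\phi\rangle=\langle T(x+h)-Tx,\phi\rangle,\qquad\|(I+tU)\phi\|\ge(1+t\delta)\|\phi\|.$$

*Proof.* Consider pairs $i=(V,\varepsilon)$, where $V\ni h$ is a finite-dimensional subspace of $E$ and $\varepsilon>0$. Direct them by increasing $V$ and decreasing $\varepsilon$. Choose a smooth probability density $\pi_i$ on $V$ supported in the ball of radius $\varepsilon$, and put
$$T_i(y)=\int_VT(x+y-v)\pi_i(v)\,dv\quad(y\in V),\qquad U_i=\int_0^1T_i'(rh)\,dr.$$
The mapping $T_i:V\to E$ is continuously differentiable and $K$-Lipschitz. It inherits the inequality of Lemma 2.1(b), and $\|T_i(y)-T(x+y)\|\le K\varepsilon$. Thus the linear mapping $U_i:V\to E$ satisfies
$$\|U_i\|\le K,\qquad\|U_ih-(T(x+h)-Tx)\|\le2K\varepsilon,$$
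and $\langle U_iv,\phi\rangle\ge\delta\|v\|^2$ for $v\in V$ and $\phi\in J(v)$.

Take an ultrafilter containing the tails of the directed set, and define $U$ by $\langle v,U\phi\rangle=\lim_i\langle U_iv,\phi\rangle$ along it. Then $\|U\|\le K$, and the required identity holds. If $\phi$ attains its norm, then $\phi\in J(v)$ for some $v\in E$, and
$$\|v\|\,\|(I+tU)\phi\|\ge\langle v,(I+tU)\phi\rangle\ge(1+t\delta)\|v\|\|\phi\|.$$
Norm-attaining functionals are dense in $E^*$ by the Bishop–Phelps theorem [2], so the required inequality holds for all $\phi$. □

For $\gamma>0$ and $0<\delta\le K$, define
$$\sigma(\gamma;\delta,K)=\begin{cases}\sqrt{\dfrac{2K}{K+\delta}\,(\gamma^2-2\gamma\delta+K^2)},&\gamma\le K+2\delta,\\[2mm]\gamma+K-2\delta,&\gamma\ge K+2\delta,\end{cases}$$
and
$$\sigma_E(\gamma;\delta,K)=\min\Big\{\sigma(\gamma;\delta,K),\ \Big|\gamma-\frac{K+\delta}2\Big|+\frac{K-\delta}{2n(E^*)}\Big\}.$$
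The second entry is omitted if $n(E^*)=0$. Both functions are positively homogeneous in $(\gamma,\delta,K)$.

**Lemma 2.3.** *Let $T:E\to E$ be $K$-Lipschitz and $\delta$-strongly accretive. Then*
$$\operatorname{Lip}(T-\gamma I)^2\le\frac{2K}{K+\delta}\,(\gamma^2-2\gamma\delta+K^2)\qquad(\gamma\in\mathbb R),\tag{2.4}$$
*and $\operatorname{Lip}(T-\gamma I)\le\sigma_E(\gamma;\delta,K)$ for $\gamma>0$.*

*Proof.* With $U$ as in Lemma 2.2, we have $\|T(x+h)-Tx-\gamma h\|\le\|U-\gamma I\|\|h\|$. So it suffices to estimate $\|U-\gamma I\|$. By scaling we assume $K=1$. We also assume $\delta<1$, since the case $\delta=1$ follows by a limit. For $0<t<1$, the operator
$$V_t=(1+t\delta)(I+tU)^{-1}=I+t(\delta I-U)+O(t^2)$$
has norm at most $1$.

Let $\mathcal B$ be the unit ball of the dual of the algebra of bounded operators on $E^*$. For $\psi\in\mathcal B$, put $u_n=\psi(U^n)\in[-1,1]$ and
$$P(\psi)=u_0^2-2\delta u_0u_1+u_1^2.$$
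We claim that
$$P(\psi)\le2(1-\delta)\qquad(\psi\in\mathcal B).\tag{2.5}$$

By weak* compactness, $P$ has a maximizer $\psi$. Set
$$s_0=u_0-\delta u_1,\qquad s_1=u_1-\delta u_0,\qquad r=u_0-2\delta u_1+u_2.$$
The functionals $\psi_t=\psi(V_t\,\cdot)$ and $\psi^+=\psi(U\,\cdot)$ belong to $\mathcal B$. We have $\psi_t(I)=u_0-ts_1+O(t^2)$ and $\psi_t(U)=u_1+t(s_0-r)+O(t^2)$. Hence
$$P(\psi_t)-P(\psi)=-2t\,rs_1+O(t^2).$$
Also,
$$P(\psi^+)-P(\psi)=r(u_2-u_0)=r^2-2rs_0.$$
Maximality gives $rs_1\ge0$ and $rs_0\ge0$. If $r\ne0$, then $s_0s_1\ge0$, and so
$$P(\psi)=u_0s_0+u_1s_1\le|s_0|+|s_1|=|s_0+s_1|=(1-\delta)|u_0+u_1|\le2(1-\delta).$$

It remains to consider the case in which $r=0$ at every maximizer. Then $\psi^+$ is again a maximizer, and by induction $u_{n+2}=2\delta u_{n+1}-u_n$ for all $n\ge0$. Write $\delta=\cos\vartheta$ with $0<\vartheta<\pi/2$. Then $u_n=a\cos(n\vartheta+\varphi)$ for some $a\ge0$ and $\varphi$, and $P(\psi)=a^2\sin^2\vartheta$. Some number $n\vartheta+\varphi$ lies within $\vartheta/2$ of a multiple of $\pi$, so $a\cos(\vartheta/2)\le1$. Thus $P(\psi)\le4\sin^2(\vartheta/2)=2(1-\delta)$, which proves (2.5).

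For any $\psi\in\mathcal B$ we have $P(\psi)=(u_1-\delta u_0)^2+(1-\delta^2)u_0^2$. The Cauchy–Schwarz inequality gives
$$(u_1-\gamma u_0)^2\le P(\psi)\Big(1+\frac{(\gamma-\delta)^2}{1-\delta^2}\Big)\le\frac2{1+\delta}(\gamma^2-2\gamma\delta+1).$$
Taking the supremum over $\psi$ proves (2.4). At $\gamma=1+2\delta$ this reads $\|U-\gamma I\|\le2$. For larger $\gamma$, the triangle inequality then gives $\|U-\gamma I\|\le\gamma+1-2\delta$.

Finally, let $\phi\in E^*$ and $\Phi\in E^{**}$ satisfy $\|\phi\|=\|\Phi\|=\Phi(\phi)=1$. From $\Phi(V_t\phi)\le1$ and $\|U\|\le1$ we get $\delta\le\Phi(U\phi)\le1$. Hence
$$n(E^*)\,\Big\|U-\frac{1+\delta}2I\Big\|\le\frac{1-\delta}2,$$
and the triangle inequality yields the second entry of $\sigma_E$. □

**Lemma 2.4.** *Let $f$ be $L$-Lipschitz and $\alpha$-strongly accretive, and let $g$ be $K$-Lipschitz and $\delta$-strongly accretive. For $\gamma,\rho>0$ put $\kappa=\sigma_E(\gamma;\delta,K)$ and $\tau=\sigma_E(\gamma/\rho;\alpha,L)$. If $x,\bar x,r,e\in E$, $y=g(x)-g(\bar x)+r-e$ and $j\in J(y)$, then*
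$$\gamma\langle f(x)-f(\bar x)-e/\rho,\,j\rangle\ge\|y\|\big(\alpha\|y\|-L\kappa\|x-\bar x\|-L\|r\|-\tau\|e\|\big).$$

*Proof.* Put $x_1=\bar x+e/\gamma$ and $x_2=x_1+y/\gamma$. Then
$$\gamma(x-x_2)=\gamma(x-\bar x)-(g(x)-g(\bar x))-r,\qquad e/\rho=(\gamma/\rho)(x_1-\bar x).$$
Lemmas 2.3 and 2.1(b) give
$$\begin{aligned}\gamma\|f(x)-f(x_2)\|&\le L(\kappa\|x-\bar x\|+\|r\|),\\ \gamma\langle f(x_2)-f(x_1),j\rangle&\ge\alpha\|y\|^2,\\ \gamma\|f(x_1)-f(\bar x)-e/\rho\|&\le\tau\|e\|.\end{aligned}$$
Combining these three estimates proves the lemma. □

**Lemma 2.5 (Covitz and Nadler [8], Lim [20]).** *Let $F_1,F_2$ map a complete metric space $Z$ into its nonempty closed subsets, and let both be $\theta$-Lipschitz with $\theta<1$. Then their fixed point sets are nonempty and closed, and*
$$H(\operatorname{Fix}F_1,\operatorname{Fix}F_2)\le\frac1{1-\theta}\sup_{\zeta\in Z}H(F_1(\zeta),F_2(\zeta)).$$

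## 3. Sensitivity analysis of solution set

We use the following hypotheses, which are those of [15] apart from the restrictions on the space and the constants. Each is required for all values of the remaining variables. The constants $\lambda_B,\lambda_C,\lambda_D$ are nonnegative, and the others are positive.

**(H1)** $A,B,C,D,G$ are Lipschitz in $x$ with constants $\lambda_A,\lambda_B,\lambda_C,\lambda_D,\lambda_G$, and $G(\cdot,\lambda)$ is $\delta$-strongly accretive.

**(H2)** $N$ is $\beta$-Lipschitz in $u$ and $\xi$-Lipschitz in $v$, the mapping $x\mapsto N(A(x,\lambda),v,\lambda)$ is $\alpha$-strongly accretive, and $m(\cdot,\lambda)$ is $\eta$-Lipschitz.

**(H3)** $M(\cdot,z,\lambda)$ is $m$-accretive. For one fixed $\rho>0$, the resolvents $R_{z,\lambda}=(I+\rho M(\cdot,z,\lambda))^{-1}$ satisfy
$$\|R_{z,\lambda}(y)-R_{\bar z,\lambda}(y)\|\le\mu\|z-\bar z\|.$$

We abbreviate
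$$L=\beta\lambda_A,\quad K=\lambda_G,\quad b=\xi\lambda_B,\quad c=\eta\lambda_C,\quad d=\mu\lambda_D.$$
Necessarily $\alpha\le L$ and $\delta\le K$. Our condition is that, for some $\gamma>0$,
$$\Gamma:=\alpha\delta-L\kappa-\gamma b-(\alpha+L)c-(\alpha+\tau)d>0,\tag{3.1}$$
where $\kappa=\sigma_E(\gamma;\delta,K)$ and $\tau=\sigma_E(\gamma/\rho;\alpha,L)$. Replacing $\sigma_E$ by $\sigma$ gives a sufficient condition that does not involve $E$. Put $\Delta=\alpha\delta-L\kappa$, so that $\Delta\ge\Gamma$.

By Lemma 2.1(a), the mappings $g(x,\lambda)=G(x,\lambda)$ and $f(x,v,\lambda)=N(A(x,\lambda),v,\lambda)$ are single-valued. We begin by turning (2.2) into a fixed point problem for the triple $(v,w,z)$.

**Theorem 3.1.** *Assume* (H1)–(H3) *and* (3.1). *For every $\omega=(v,w,z)\in E^3$ and $\lambda\in\Omega$, the inclusion*
$$0\in M(g(x,\lambda)-m(w,\lambda),z,\lambda)+f(x,v,\lambda)\tag{3.2}$$
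*has exactly one solution $x=X(\omega,\lambda)$. If*
$$F(\omega,\lambda)=B(x,\lambda)\times C(x,\lambda)\times D(x,\lambda),\qquad x=X(\omega,\lambda),$$
*then $S(\lambda)=\{X(\omega,\lambda):\omega\in F(\omega,\lambda)\}$.*

*Proof.* Fix $\omega$ and $\lambda$, and suppress $v$ and $\lambda$ in the notation. By Lemma 2.1(c), the mapping $\Phi(y)=f(g^{-1}(y+m(w)))$ is well defined and Lipschitz. Lemma 2.4 with $r=e=0$ gives
$$\gamma\langle\Phi(y)-\Phi(\bar y),j\rangle\ge(\alpha-L\kappa/\delta)\|y-\bar y\|^2\qquad(j\in J(y-\bar y)).$$
Since $\Delta>0$, the mapping $\Phi$ is strongly accretive. By Lemma 2.1(c), $M(\cdot,z)+\Phi$ has exactly one zero, so (3.2) has exactly one solution.

Now $x\in S(\lambda)$ means precisely that $x$ solves (3.2) for some $\omega\in B(x,\lambda)\times C(x,\lambda)\times D(x,\lambda)$. This is the second assertion. □

We give $E^3$ the norm
$$\|(v,w,z)\|_*=\frac{\gamma\xi\|v\|+(\alpha+L)\eta\|w\|+(\alpha+\tau)\mu\|z\|}{\Delta},$$
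and denote the corresponding Hausdorff distance by $H_*$.

**Theorem 3.2.** *Let $E$ be any real Banach space, and assume* (H1)–(H3) *and* (3.1). *Then, for each $\lambda\in\Omega$:*

(1) *$F(\cdot,\lambda)$ is a contraction for $H_*$ with constant $\theta=1-\Gamma/\Delta<1$.*

(2) *$S(\lambda)$ is nonempty. It is closed if $B,C,D$ have compact values.*

*Proof.* (1) For later use we allow two parameters. Let $x=X(\omega,\lambda)$ and $\bar x=X(\bar\omega,\bar\lambda)$, and put
$$y_0=g(x,\lambda)-m(w,\lambda),\qquad a=f(x,v,\lambda).$$
Define $\bar y_0$ and $\bar a$ in the same way from the barred variables. By (3.2), $\bar y_0=R_{\bar z,\bar\lambda}(\bar y_0-\rho\bar a)$. Set
$$\begin{aligned}e&=R_{z,\lambda}(\bar y_0-\rho\bar a)-R_{\bar z,\bar\lambda}(\bar y_0-\rho\bar a),\\ q&=f(\bar x,v,\lambda)-f(\bar x,\bar v,\bar\lambda),\\ r&=g(\bar x,\lambda)-g(\bar x,\bar\lambda)-m(w,\lambda)+m(\bar w,\bar\lambda).\end{aligned}$$
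Then
$$-a\in M(y_0,z,\lambda),\qquad-\bar a-e/\rho\in M(\bar y_0+e,z,\lambda).$$
Let $y=y_0-\bar y_0-e=g(x,\lambda)-g(\bar x,\lambda)+r-e$. By accretivity, some $j\in J(y)$ satisfies
$$\langle f(x,v,\lambda)-f(\bar x,v,\lambda)+q-e/\rho,\,j\rangle\le0.$$
Lemma 2.4 therefore gives
$$\alpha\|y\|\le L\kappa\|x-\bar x\|+L\|r\|+\tau\|e\|+\gamma\|q\|,$$
which is trivial if $y=0$. On the other hand, $\|y\|\ge\delta\|x-\bar x\|-\|r\|-\|e\|$. Hence
$$\Delta\|x-\bar x\|\le\gamma\|q\|+(\alpha+L)\|r\|+(\alpha+\tau)\|e\|.\tag{3.3}$$

If $\lambda=\bar\lambda$, then $\|q\|\le\xi\|v-\bar v\|$, $\|r\|\le\eta\|w-\bar w\|$ and $\|e\|\le\mu\|z-\bar z\|$. Thus
$$\|X(\omega,\lambda)-X(\bar\omega,\lambda)\|\le\|\omega-\bar\omega\|_*.\tag{3.4}$$
By (H1),
$$H_*(F(\omega,\lambda),F(\bar\omega,\lambda))\le\frac{\gamma b+(\alpha+L)c+(\alpha+\tau)d}{\Delta}\,\|x-\bar x\|=\theta\|x-\bar x\|.$$
Together with (3.4), this proves (1).

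(2) The values of $F$ are nonempty and closed. So $S(\lambda)\ne\emptyset$ by Lemma 2.5 and Theorem 3.1.

Suppose that $B,C,D$ have compact values, and let $x_n=X(\omega_n,\lambda)\to x$ with $\omega_n\in F(\omega_n,\lambda)$. By (H1), the distance from $\omega_n$ to the compact set $B(x,\lambda)\times C(x,\lambda)\times D(x,\lambda)$ tends to zero. A subsequence therefore converges to a point $\omega$ of this set. By (3.4), $X(\omega,\lambda)=x$, so $x\in S(\lambda)$. □

**Theorem 3.3.** *In addition to the hypotheses of Theorem 3.2, assume that, uniformly in the other variables,*

(i) *$A,B,C,D,G,m$ are Lipschitz in $\lambda$ with constants $l_A,l_B,l_C,l_D,l_G,l_m$;*

(ii) *$N(u,v,\lambda)$ and $R_{z,\lambda}(y)$ are Lipschitz in $\lambda$ with constants $l_N$ and $l_R$.*

*Put $\Lambda_1=\beta l_A+\xi l_B+l_N$, $\Lambda_2=l_G+\eta l_C+l_m$ and $\Lambda_3=\mu l_D+l_R$. Then*
$$H(S(\lambda),S(\bar\lambda))\le\frac{\gamma\Lambda_1+(\alpha+L)\Lambda_2+(\alpha+\tau)\Lambda_3}{\Gamma}\,|\lambda-\bar\lambda|.\tag{3.5}$$

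*Proof.* Taking $\bar\omega=\omega$ in (3.3) shows that $X(\omega,\cdot)$ is Lipschitz with constant
$$l_X=\frac{\gamma(\beta l_A+l_N)+(\alpha+L)(l_G+l_m)+(\alpha+\tau)l_R}{\Delta}.$$
Put
$$l_0=\frac{\gamma\xi l_B+(\alpha+L)\eta l_C+(\alpha+\tau)\mu l_D}{\Delta}.$$
By (H1) and (i),
$$H_*(F(\omega,\lambda),F(\omega,\bar\lambda))\le(\theta l_X+l_0)|\lambda-\bar\lambda|.$$
Lemma 2.5, Theorem 3.1 and (3.4) now give
$$H(S(\lambda),S(\bar\lambda))\le\Big(\frac{\theta l_X+l_0}{1-\theta}+l_X\Big)|\lambda-\bar\lambda|=\frac{l_X+l_0}{1-\theta}\,|\lambda-\bar\lambda|.$$
Since $\Delta(1-\theta)=\Gamma$, this is (3.5). □

We now compare these results with [15]. The restrictions on the constants in [15, Theorem 3.2] serve to make a contraction constant less than $1$. With the auxiliary number $\varepsilon$ of that paper set to zero, which only decreases it, this constant is
$$\theta_p=2\sqrt{1-2\delta+(p-1)K^2}+\sqrt{1-2\rho\alpha+(p-1)\rho^2L^2}+\rho b+2c+d.$$
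Clearly $\theta_p\ge\theta_2$ for $p\ge2$.

**Theorem 3.4.** *Let $E$ be any real Banach space, and assume* (H1)–(H3) *and $\theta_2<1$. Then* (3.1) *holds with $\gamma=1$, and so $S(\lambda)\neq\emptyset$. Under* (i) *and* (ii) *of Theorem 3.3,*
$$H(S(\lambda),S(\bar\lambda))\le\frac{\rho\Lambda_1+2\Lambda_2+\Lambda_3}{1-\theta_2}\,|\lambda-\bar\lambda|.$$

*Proof.* We first show that if $0<a\le\ell$ and $r=\sqrt{1-2a+\ell^2}<1$, then
$$1-r\le a\le\ell\le1+r,\qquad\sigma(1;a,\ell)\le\frac{ar}{1-r}.\tag{3.6}$$
The first chain follows from $r\ge|1-a|$ and $r\ge|1-\ell|$. Put $x=a-1+r\ge0$. Then $\ell^2-a^2=x(r+1-a)\le2rx$.

If $\ell+2a\ge1$, then $(\ell+a)^2\ge1/4\ge r(1-r)$. Hence
$$\sigma(1;a,\ell)=r\sqrt{1+\frac{\ell^2-a^2}{(\ell+a)^2}}\le r+\frac{r^2x}{(\ell+a)^2}\le r+\frac{rx}{1-r}=\frac{ar}{1-r}.$$
If $\ell+2a<1$, we use $(\ell-a)(1-r)\le(\ell^2-a^2)/2\le x$. This gives $(1+\ell-a)(1-r)\le a$, so
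$$\sigma(1;a,\ell)=(1+\ell-a)-a\le\frac{ar}{1-r}.$$
Thus (3.6) holds.

Now put $k=\sqrt{1-2\delta+K^2}$, $t=\sqrt{1-2\rho\alpha+\rho^2L^2}$ and $W=\alpha/(1-t)$. Applying (3.6) to $(\rho\alpha,\rho L)$ and using homogeneity, we obtain
$$1\le\rho W,\qquad\alpha+L\le2W,\qquad\alpha+\tau\le W.\tag{3.7}$$
In particular, $\alpha-(\alpha+L)k\ge W(1-t-2k)>0$. Applying (3.6) to $(\delta,K)$ gives
$$\Delta\ge\frac\delta{1-k}\big(\alpha-(\alpha+L)k\big)\ge W(1-t-2k).$$
By (3.7), $\Gamma\ge W(1-\theta_2)>0$. The stated estimate follows from (3.5) and (3.7). □

**Remark 3.1.** Since $\delta\le K$,
$$1-2\delta+(p-1)K^2\ge1-2K+(p-1)K^2\ge\frac{p-2}{p-1}.$$
So $\theta_p<1$ forces $(p-2)/(p-1)<1/4$, that is, $p<7/3$.

**Remark 3.2.** Closed bounded values do not make $S(\lambda)$ closed. In $\ell_2$, with unit vectors $e_n$, take $A=G=I$, $C=D=0$, $m=0$, $M=0$, $B\equiv\{e_n:n\ge1\}$ and $N(u,v)=u-(v_n/n)_{n\ge1}$. The hypotheses of [15, Theorem 3.2] hold with $\rho=1$, $\delta$ close to $1$ and $\lambda_B,\lambda_C,\lambda_D$ small. However, $S(\lambda)=\{e_n/n:n\ge1\}$ is not closed.

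## 4. Sharpness of the condition

The examples in this section do not depend on $\lambda$, and their mappings $A,B,C,D,G$ are single-valued. We construct them in the plane $\ell_p^2$.

Letting the data act pointwise gives examples in $L_p([0,1];\ell_p^2)$, which is isometric to $L_p[0,1]$. Indeed, Lipschitz constants are preserved, accretivity and strong accretivity are preserved by (2.1), and the resolvents act pointwise. A solution in $L_p([0,1];\ell_p^2)$ would solve the planar problem almost everywhere. Since $\ell_1^2$ is isometric to $\ell_\infty^2$, an example in $\ell_\infty^2$ gives one in both $L_1[0,1]$ and $L_\infty[0,1]$.

**Theorem 4.1.** *Let $E$ be $\ell_\infty^2$, $L_1[0,1]$ or $L_\infty[0,1]$. Fix the constants in* (H1)–(H3), *with $\alpha\le L$ and $\delta\le K$, and put $\nu=(K+\delta)/(2\rho)$. The following are equivalent.*

(1) *Problem* (2.2) *is solvable for all data satisfying* (H1)–(H3) *with these constants.*

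(2) *Condition* (3.1) *holds for some $\gamma>0$.*

(3) $\displaystyle L\,\frac{K-\delta}2+\frac{K+\delta}2\,b+(\alpha+L)c+\max\{\nu,\alpha+L-\nu\}\,d<\alpha\delta.$

*Proof.* Since $n(E^*)=1$, statement (3) implies (2) with $\gamma=(K+\delta)/2$. Theorem 3.2 shows that (2) implies (1).

Suppose that (3) fails. We construct an unsolvable problem in $\ell_\infty^2$. Put
$$\gamma=\frac{K+\delta}2,\qquad\kappa_0=\frac{K-\delta}2,\qquad a_\pm=\frac{L\pm\alpha}2,$$
and choose $\epsilon\in\{-1,1\}$ with $\epsilon(\nu-a_+)=|\nu-a_+|$. Let $A,B,C,D$ be $\lambda_AI,\lambda_BI,\lambda_CI,\lambda_DI$, and define
$$\begin{aligned}G(x)&=\gamma x+\kappa_0|x_2|(1,-1),\\ m(w)&=-\eta|w_2|(1,-1),\\ N(u,v)&=\lambda_A^{-1}(a_+u_1-a_-u_2,\ a_+u_2)-(\xi|v_2|+1,\ 0).\end{aligned}$$
Then (H1) and (H2) hold.

Let $M_0(y)=\{0\}\times\mathbb R$ if $y_1=y_2$, and $M_0(y)=\emptyset$ otherwise. This mapping satisfies (2.1), and all its resolvents equal $y\mapsto(y_1,y_1)$. So it is $m$-accretive. Put
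$$e(z)=\mu|z_2|(\epsilon,1),\qquad M(y,z)=M_0(y-e(z))-e(z)/\rho.$$
Then $R_z(y)=e(z)+(y_1,y_1)$, so (H3) holds.

A solution $x$ of (2.2) would satisfy
$$\gamma(x_2-x_1)=\big(2(\kappa_0+c)+(1-\epsilon)d\big)|x_2|,\qquad a_+x_1-a_-x_2=(b+\epsilon d/\rho)|x_2|+1.$$
Eliminating $x_1$ gives
$$\alpha\gamma x_2=\big[(\alpha+L)(\kappa_0+c)+\gamma b+(a_++|\nu-a_+|)d\big]|x_2|+\gamma.$$
Here $a_++|\nu-a_+|=\max\{\nu,\alpha+L-\nu\}$. Since (3) fails, the bracket is at least $\alpha\delta+\alpha\kappa_0=\alpha\gamma$. This is impossible. □

We next take $b=c=d=0$ and ask how large $K/\delta$ may be. For $0<a<1$, let $\chi_E(a)$ be the supremum of all $\chi\ge0$ with the following property: problem (2.2) is solvable for all data in $E$ satisfying (H1)–(H3) with
$$b=c=d=0,\qquad\alpha/L\ge a,\qquad K/\delta\le1+\chi.$$
Below, $L_p$ stands for $L_p[0,1]$. Theorem 4.1 gives $\chi_{L_1}(a)=\chi_{L_\infty}(a)=2a$.

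**Theorem 4.2.** (1) *For every real Banach space $E$,*
$$\chi_E(a)\ge\max\Big\{\frac{\sqrt{1+2a^2}-1}2,\ 2n(E^*)a\Big\}.$$

(2) *$\chi_{L_2}(a)\le(1-a^2)^{-1/2}-1$. Consequently,*
$$\inf_E\chi_E(a)=\frac{a^2}2+O(a^4)\qquad(a\to0).$$

(3) *If $2\le p<\infty$, $\epsilon_p=1-2/p$ and $0<a\le1/8$, then*
$$\frac1{64}\,a(a+\epsilon_p)\le\chi_{L_p}(a)\le16\,a(a+\epsilon_p).$$

*Proof.* For $\gamma=\delta$ we have $\kappa\le\sqrt{2K(K-\delta)}$, so (3.1) holds when $2\chi(1+\chi)<a^2$. For $\gamma=(K+\delta)/2$ it holds when $\chi<2n(E^*)a$. This proves (1).

Taking $q=p/(p-1)$ and $t=1/\mathrm e$ in (2.3) gives
$$n(L_q)\ge\frac{2-q}{12\mathrm e(\mathrm e+1)}\ge\frac{\epsilon_p}{122}.$$
So (1) yields $\chi_{L_p}(a)\ge\max\{a^2/3,\ a\epsilon_p/61\}$, which implies the lower bound in (3).

For the upper bounds, give $\mathbb R^2$ the norm $((|x_1|^p+|x_2|^p)/2)^{1/p}$. Put $y_\pm=(1,\pm1)$ and $\phi(x)=(x_1+x_2)/2$, so that $\phi\in J(y_+)$. Let $M(y)=\mathbb Ry_-$ for $y\in\mathbb Ry_+$, and $M(y)=\emptyset$ otherwise. Then $M$ is $m$-accretive.

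Let $Z(x_1,x_2)=(x_2,-x_1)$ and $G=I+sZ$ with $s>0$. Then $G^{-1}y_+$ is a multiple of $y_+-sy_-$. Suppose that a linear mapping $f$ satisfies
$$\phi(f(y_+-sy_-))=0.\tag{4.1}$$
Applying $\phi$ shows that $0\in M(Gx)+f(x)+y_+$ has no solution. This inclusion is (2.2) with $A=I$, $B=C=D=0$, $m=0$ and $N(u,v)=f(u)+y_+$.

For $p=2$, take $f=aI-\sqrt{1-a^2}\,Z$ and $s=a/\sqrt{1-a^2}$. Then (4.1) holds, with $\alpha=a$, $L=\delta=1$ and $K=(1-a^2)^{-1/2}$. Together with (1), this proves (2).

For general $p\ge2$, put $r=p-1$ and define a linear mapping $Q$ by
$$Qy_+=-y_-/r,\qquad Qy_-=y_++y_-.$$
Both coordinates of $x$ in the basis $y_+,y_-$ are bounded by $\|x\|$ in absolute value. Hence $\|Q\|\le3$.

We check that $Q$ is accretive. By homogeneity and continuity it suffices to consider $x=y_++uy_-$. Write $t^{[r]}=|t|^r\operatorname{sgn}t$ and
$$P_\pm=\tfrac12\big((1+u)^{[r]}\pm(1-u)^{[r]}\big).$$
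Then $\langle Qx,J(x)\rangle$ is a positive multiple of $uP_-+(uP_+-P_-/r)$. The first term is even in $u$ and the second is odd. So we must show that
$$|uP_+-P_-/r|\le uP_-\qquad(u>0).\tag{4.2}$$
For $u\ge1$ this follows from $0\le P_+\le P_-$. For $0<u<1$, the ratio $\varrho=P_-/P_+$ equals $\tanh(r\operatorname{artanh}u)$. The inequalities $\tanh t\ge t/(1+t)$ and $\tanh(rt)\le r\tanh t$, valid for $t\ge0$, give
$$\frac{ru}{1+ru}\le\varrho\le ru.$$
Thus $0\le u-\varrho/r\le u\varrho$, which proves (4.2).

Now take $f=aI+Q/4$ and $s=4a\le1/2$. Then (4.1) holds, and $f$ is $1$-Lipschitz and $a$-strongly accretive. Riesz–Thorin interpolation between the exponents $2$ and $\infty$ gives, for $t>0$,
$$\|I\pm tZ\|\le(1+t^2)^{1/p}(1+t)^{\epsilon_p}\le1+\epsilon_pt+t^2/2.$$
Letting $t\downarrow0$ shows that $\langle Zx,J(x)\rangle\ge-\epsilon_p\|x\|^2$. So $G$ has constants $\delta=1-\epsilon_ps\ge1/2$ and $K=1+\epsilon_ps+s^2/2$. Therefore
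$$K/\delta-1\le4\epsilon_ps+s^2=16a(a+\epsilon_p).$$
This proves (3). □

**Remark 4.1.** If $\alpha/L=a$, the condition $\theta_2<1$ forces
$$2\sqrt{1-\delta^2/K^2}<1-\sqrt{1-a^2},$$
and hence $K/\delta-1=O(a^4)$. For $b=c=d=0$, condition (3.1) admits the order $a^2$ in every Banach space and the order $a$ in each $L_p$ with $p>2$. In the asymptotic sense of Theorem 4.2, Hilbert space is thus the least favorable space for this problem.

**Remark 4.2.** Condition (3.1) is not exact in every individual space. Let $G=I$, $b=d=0$, and let $C$ be single-valued. In a Hilbert space, $c<\alpha/L$ is known to suffice [23, 25], whereas (3.1) with $\gamma=1$ requires $c<\alpha/(\alpha+L)$. Theorem 4.1 shows that the latter bound is the best one valid in all Banach spaces.
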